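# Novelty Paths from a Single Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration methods built on Laplacian eigenvectors need a guarantee that following an eigenvector leads to rarely visited states. Theophilou and Şimşek give such a guarantee for their source Laplacian: the magnitude of an eigenvector increases along a directed path that ends at a novel state. We give a simpler proof. It makes no estimate along the path. It scales the eigenvector to equal 1 at the endpoint and takes the real part of one row of the eigenvalue equation. The proof covers directed graphs, complex eigenvalues, and arbitrary starting states. It also handles states at which the eigenvector is locally constant, where the original argument has a gap. Two small examples show that our treatment of these states cannot be dropped.

## 1 Introduction

Reaching unfamiliar states quickly is a basic difficulty in reinforcement learning. Eigen-options [2] and cover options [3] address it by following Laplacian eigenvectors, but their construction does not target states with low visit counts. Novel Exploration via Orthogonality (NEO) [1] places the visit counts on the diagonal of the Laplacian. Its main guarantee, Theorem 3.3 of [1], provides a path of increasing eigenvector magnitude that ends at a state whose visitation value is below the real part of the eigenvalue.

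The proof in [1] shows that every heavily visited state has a successor of larger magnitude. It solves a row of the eigenvalue equation for one entry, bounds the modulus of a complex denominator, applies the triangle inequality and an averaging argument, and iterates. Steinerberger [4] used the same approach earlier for undirected graphs. However, this approach needs the eigenvector to be nonzero near the starting state, and it yields only a weak inequality at the endpoint. The theorem asserts a strict one.

We look only at the endpoint. The sole estimate we need is that every point of the closed unit disc other than 1 has real part less than 1. This gives the strict inequality directly, for real and complex eigenvalues alike.

The statement in [1] does not specify where the path starts, and we prove it in full as printed. Its proof suggests a stronger reading, in which a strictly increasing path to a novel state starts at *any* given heavily visited state. That reading is false in degenerate cases. We prove it with one necessary exception: the path may stay level when it leaves a state at which the eigenvector is locally constant.

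## 2 Preliminaries

Let $G=(V,E)$ be a finite directed graph. Let $P$ be a row-stochastic matrix with $P_{vj}>0$ exactly when $(v,j)\in E$, in which case $j$ is a *successor* of $v$. Each node $v$ has a visitation value $N(v)\ge 0$. The *source Laplacian* of [1] is
$$L=I+\Gamma-P,\qquad \Gamma=\operatorname{diag}(N).$$

Throughout, $\lambda\in\mathbb C$ is an eigenvalue of $L$ and $f\neq 0$ is an associated right eigenvector. Because the rows of $P$ sum to one, row $v$ of $Lf=\lambda f$ reads
$$\big(\lambda-N(v)\big)f_v=\sum_j P_{vj}\,(f_v-f_j). \tag{1}$$

A node $v$ is *novel* if $N(v)<\Re(\lambda)$. It is a *local peak* if $|f_j|\le|f_v|$ for every successor $j$, and it is *flat* if $f_j=f_v$ for every successor $j$. By Equation 1, a flat node has $f_v=0$ or $N(v)=\lambda$. A path is *strictly increasing* if $|f|$ increases at each of its steps. A single node counts as a path of length zero.

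## 3 Novelty Paths of the Source Laplacian

We present one theorem and one corollary. Theorem 3.1 gives a path to a novel node from every starting node. Corollary 3.2 extracts strictly increasing paths from it, including the one asserted in [1].

**Theorem 3.1** (Novelty path from every node). Let $G$ be strongly connected, and suppose that $N(i)>\Re(\lambda)$ for some node $i$. From every node $v_0$, there is a directed path $v_0\to v_1\to\dots\to v_k$ with $N(v_k)<\Re(\lambda)$ such that
$$|f_{v_t}|<|f_{v_{t+1}}|\qquad\text{for every } t<k \text{ for which } v_t \text{ is not flat.}$$

*Proof.* Some node is not flat. Otherwise $f$ would be a nonzero constant by strong connectivity, and Equation 1 would give $\lambda=N(i)$.

Start at $v_0$. From a flat node, take a shortest path to a nearest non-flat node, which leaves $f$ unchanged. From a non-flat node, step to any successor of larger magnitude. Since $|f|$ takes finitely many values, we stop at a non-flat local peak $v=v_k$.

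Here $f_v\ne0$, since a local peak with $f_v=0$ is flat. Scale $f$ so that $f_v=1$. Equation 1 becomes
$$\lambda-N(v)=\sum_j P_{vj}\,(1-f_j).$$
The values $f_j$ at the successors of $v$ lie in the closed unit disc and are not all equal to 1, so the right side has positive real part. $\square$

**Corollary 3.2** (Strictly increasing paths). Let $G$ be strongly connected, and let $N(i)>\Re(\lambda)$.

(a) There is a strictly increasing path that ends at a node $v$ with $N(v)<\Re(\lambda)$. This is Theorem 3.3 of [1] as printed.

(b) If $i$ is not flat (for example, if $f_i\neq0$), there is a strictly increasing path from $i$ to a node $v$ with $N(v)\le\Re(\lambda)$.

(c) If $i$ is not flat and $\lambda$ is not one of the visitation values (for example, if $\lambda$ is not real), there is a strictly increasing path from $i$ to a node $v$ with $N(v)<\Re(\lambda)$.

*Proof.* Take the path of Theorem 3.1 with $v_0=i$. For (a), keep the part after the last step that leaves a flat node, or the whole path if there is no such step. If $i$ is not flat, the first step raises $|f|$, so $f$ is nonzero at all later nodes. Any flat node $v$ on the path then has $N(v)=\lambda$. Stopping at the first such node, if there is one, gives (b). Under the hypothesis of (c), there is none. $\square$

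**Remark 3.1.** When there are no flat nodes, the whole proof is to climb until no successor is larger and then apply the last paragraph of the proof of Theorem 3.1. The remaining lines serve only to cross flat nodes, which the earlier proofs do not do.

The argument in [1] has a gap at exactly these nodes, in two places. Its strict inequality $|f_i|<\sum_jP_{ij}|f_j|$ becomes $0<0$ at a flat node with $f_i=0$. Its last step infers $N(v_k)<\Re(\lambda)$ from $|1+N(v_k)-\lambda|\le1$, which also allows $N(v_k)=\lambda$. What that argument establishes is part (b) of Corollary 3.2.

## 4 Consequences for Exploration Options

A NEO option moves to a successor of largest magnitude and terminates at a local peak. As in [1], we view its execution as a path in $G$. The last paragraph of the proof of Theorem 3.1 uses neither connectivity nor the way in which $v$ was reached. It shows that *every non-flat local peak is novel*. This tells us exactly when an option succeeds.

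**Corollary 4.1** (Termination at novel states). Let $G$ be any graph as in Section 2, and let $N(i)>\Re(\lambda)$. A strictly increasing path from $i$ to a local peak $v$ has $N(v)<\Re(\lambda)$ if and only if $v$ is not flat.

*Proof.* A non-flat local peak is novel. If $v$ is flat, then either $v=i$, or else $|f_v|>|f_i|\ge0$ and hence $N(v)=\lambda$. In neither case is $v$ novel. $\square$

On a strongly connected graph, the rule in the proof of Theorem 3.1 removes this failure. An option that continues from a flat node to a nearest non-flat node always terminates at a novel state.

**Remark 4.1.** A node $v$ that maximizes $|f|$ over all of $V$ is a local peak with $f_v\ne0$. It is therefore novel or has $N(v)=\lambda$, so $N(v)\le\Re(\lambda)$. It follows that $\Re(\lambda)\ge\min_u N(u)$, which is the lower bound in Theorem 3.1 of [1]. It also follows that $N(v)=0$ whenever $\Re(\lambda)$ is below every positive visitation value. This is Theorem 3.2 of [1], extended to complex eigenvalues.

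## 5 Related Work

The theorem we reprove is due to Theophilou and Şimşek [1]. The closest earlier argument that we know is in Steinerberger's Agmon estimate on undirected graphs [4]. It climbs from any node with $f_i\neq0$ to the region where the potential is at most the eigenvalue, and it gives a decay rate that we do not pursue. His spectral shortest-path method [5] uses the difference form of Equation 1 for a positive eigenvector.

The ingredients of our proof are classical, and together they form a discrete strong maximum principle. Reading one row at an entry of largest modulus is Geršgorin's argument [6]. Brualdi [7] compares the modulus of an entry only with those of its successors. Following edges until equality fails is the idea behind Taussky's theorem [8] and its weakly chained version [9, 10]. Our contribution is to apply these ideas at the endpoint of the path, and to identify flat nodes as the only obstruction. No result from these works is used in our proofs.

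## 6 Examples

A flat node has $N(v)=\lambda$ or $f_v=0$. We show that each case can rule out a strictly increasing path from $i$ to a novel node. In both examples, $P$ is the random walk matrix.

**A flat node with $N(v)=\lambda$.** On the directed cycle $1\to2\to3\to1$, take $N=(\tfrac32,\tfrac12,0)$. Then
$$L=\begin{pmatrix}5/2&-1&0\\0&3/2&-1\\-1&0&1\end{pmatrix},\qquad f=\begin{pmatrix}1\\2\\2\end{pmatrix},\qquad Lf=\tfrac12 f .$$
The other eigenvalues are $(9\pm\sqrt{-7})/4$, so $f$ is the smoothest eigenvector. Node $i=1$ has $N(i)>\lambda$ and $f_i\ne0$. The only novel node is 3, and its only incoming edge is level. Hence no strictly increasing path of positive length ends at a novel node.

Thus the printed theorem of [1] holds here only with $k=0$, and the condition on $\lambda$ in Corollary 3.2(c) cannot be omitted. Theorem 3.1 supplies the path $1\to2\to3$.

**A flat node with $f_v=0$.** Take the undirected star with centre $c$ and leaves $a$, $b$, $i$, and set
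$$N(a)=N(b)=0,\quad N(c)=N(i)=2,\qquad f_a=1,\quad f_b=-1,\quad f_c=f_i=0 .$$
Then $Lf=f$, so $N(i)>\lambda=1$, and $\lambda$ is not a visitation value. No step from $i$ increases $|f|$. Thus the condition on $i$ in parts (b) and (c) of Corollary 3.2 cannot be omitted. Theorem 3.1 supplies the path $i\to c\to a$.

## 7 Conclusion and Future Work

The novelty guarantee for the source Laplacian follows from the real part of one row of the eigenvalue equation. The same row shows that an option can fail only by stopping at a flat node, and a small change to the option rule prevents this. Appendix A gives a similarly direct proof of the bound on imaginary parts in [1].

Our results concern exact eigenvectors and do not show that the paths are short. Future work can study path lengths, as well as approximate eigenvectors, for which nearly flat nodes will need a quantitative treatment.

## Appendix

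### A. A Direct Bound on $|\Im(\lambda)|$

Theorem 7.5 of [1] bounds the imaginary parts of small eigenvalues by expanding a Schur complement in a Neumann series. The same bound follows from the two block rows of the eigenvalue equation. All norms below are Euclidean or spectral.

Partition $V$ into nonempty sets $S$ and $T$, with $N=\zeta>0$ on $S$ and $N=0$ on $T$. Write
$$L=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad A=(\zeta+1)I-P_{SS},\qquad f=\begin{pmatrix}x\\y\end{pmatrix}.$$
Fix $0<r<1$, and let $a=\|P_{SS}\|+r\zeta$ and $\delta=\zeta+1-a$.

**Theorem A.1** (Imaginary-part bound). Suppose that $\delta>0$ and $|\lambda|\le r\zeta$. Then $A-\lambda I$ is invertible, $y\neq0$, and
$$\big(D-\lambda I-C(A-\lambda I)^{-1}B\big)y=0.$$
Moreover, with $\|y\|=1$ and $\beta=\tfrac12|y^*(D-D^\top)y|$,
$$|\Im(\lambda)|\le\beta+\frac{\|B\|\|C\|}{\delta}
=\beta+\frac{\|B\|\|C\|}{\zeta+1}+\frac{\|B\|\|C\|}{(\zeta+1)^2}\Big(a+\frac{a^2}{\delta}\Big).$$

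*Proof.* The triangle inequality gives $\|(A-\lambda I)z\|\ge\delta\|z\|$ for all $z$, so $A-\lambda I$ is invertible. The first block row gives $x=-(A-\lambda I)^{-1}By$, and hence $\|x\|\le\|B\|\|y\|/\delta$. In particular, $y\ne0$.

The second block row is $\lambda y=Dy+Cx$, and substituting for $x$ gives the stated equation for $y$. With $\|y\|=1$, this row also gives $\lambda=y^*Dy+y^*Cx$. Since $D$ is real, $|\Im(y^*Dy)|=\beta$. Also $|y^*Cx|\le\|B\|\|C\|/\delta$, which proves the inequality.

Finally, $a+\delta=\zeta+1$ implies
$$\frac1{\zeta+1}+\frac{a+a^2/\delta}{(\zeta+1)^2}=\frac1{\zeta+1}+\frac{a}{\delta(\zeta+1)}=\frac1\delta,$$
which proves the equality. $\square$
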